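\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\NC}{NC}
\DeclareMathOperator{\PC}{PC}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{How Many Noises Does a Near-Perfect Certificate Need?\\ A Sharp Threshold for Uniform Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certificates for randomized smoothing improve when the base classifier is probed with additional noise distributions. For smoothing by the uniform distribution on $[-r,r]^d$, Ettedgui et al.\ showed that the perfect certificate against $\ell_2$ attacks of size $\epsilon$ can be approximated in this way, using a number of noises exponential in $d$. We determine the number that is really needed. For fixed $r$, $\epsilon$ and precision, it is
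\[
\exp\Big(\big(\sqrt{13/48}+o(1)\big)\,\frac{\epsilon}{r}\,\sqrt d\,\ln d\Big).
\]
The upper bound comes from an explicit family of product distributions that serves every measurable classifier. The lower bound holds for arbitrary noises, even if they are chosen adaptively. The transition is abrupt. With a slightly larger constant in the exponent, the certificate is within $e^{-\Omega(\sqrt d)}$ of the perfect one. With a slightly smaller constant, some classifier has a perfect certificate close to $1$ and a noise-based certificate close to $0$. We also find the exact constant for every $\ell_p$ attack with $1<p\le\infty$.
\end{abstract}

\section{Introduction}

Randomized smoothing \cite{lecuyer,cohen} replaces a classifier by its majority vote under random noise, and then proves that no small perturbation of the input changes this vote. The usual proof relies on one number, the probability of the predicted class under the smoothing noise. Certificates of this kind deteriorate with the dimension for many noises and attack norms \cite{blum,kumar,yang}.

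\textbf{Limitations of the approximation theorem.}
Ettedgui, Araujo, Pinot, Chevaleyre and Atif \cite{ettedgui} proposed to keep the smoothing noise fixed and to measure the classifier under a whole family of other noises. Their general approximation theorem \cite[Theorem~2]{ettedgui} concerns uniform smoothing on a cube and $\ell_2$ attacks. It states that some finite family brings the resulting certificate arbitrarily close to the perfect one. The proof places one noise on each cell of a fine grid, so the family has size exponential in $d$. It also assumes that the classifier is Riemann integrable, and the mesh depends on the classifier. They reduce the number of noises only under prior knowledge of the decision boundary. This leaves open the cost of the method for a classifier about which nothing is known.

\textbf{Closely Related Work.}
Dvijotham et al.\ \cite{dvijotham} certify from the full vector of class probabilities, while Mohapatra et al.\ \cite{mohapatra} and Levine et al.\ \cite{levine} use derivatives of the Gaussian-smoothed classifier. Double sampling \cite{li,shu} uses one extra noise, and certifies large radii when the classifier satisfies a concentration assumption. Li et al.\ \cite[Theorem~1]{li} also show that, for a positive smoothing density, one extra noise gives the exact radius if its support is the decision region. That noise encodes the classifier, so it is not available to a black-box procedure. To our knowledge, the grid of \cite{ettedgui} is the only previous bound for general classifiers in its setting.

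Mathematically, our question is about Kolmogorov widths \cite{pinkus} of the translates of a cube in $L^1$. Lower bounds in $L^1$ do not follow from orthogonality alone: Malykhin \cite{mal1} showed that $n$ Walsh functions can be approximated in $L^1$ by a space of dimension $n^{1-\Omega(1)}$; see also \cite{mal2}. We credit the classical tools that we use where they appear.

\textbf{Our contributions.}
Let $m=\frac{\epsilon}{2r}d^{1-1/p}$, and let $\kappa_p\in[2,3)$ be the explicit constant of Definition~\ref{def:m}. We show that certification against $\ell_p$ attacks has a sharp threshold at $\exp(\kappa_p\, m\ln(d/m))$ noises.
\begin{enumerate}[itemsep=3pt,topsep=3pt,leftmargin=15pt]
\item Below the threshold, every family of noises fails almost completely on some classifier. Choosing each noise as a function of the earlier responses does not help (Theorem~\ref{thm:lower}).
\item Above the threshold, one explicit family approximates the perfect certificate of all measurable classifiers at all points. The bound on its size is non-asymptotic (Theorem~\ref{thm:upper}).
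\item The two bounds match, including the leading constant (Theorem~\ref{thm:main}). In the setting of \cite{ettedgui}, the logarithm of the number of noises drops from at least order $d$ to $(\sqrt{13/48}+o(1))\frac{\epsilon}{r}\sqrt d\ln d$, and this cannot be improved.
\end{enumerate}

\section{General framework for noise-based certification}

A classifier is a measurable function $h:\R^d\to\{0,1\}$, and a noise is a probability density $q$ on $\R^d$. The \emph{response} of $h$ to $q$ at $x$ is
\[
P(x,h,q)=\int h(z)\,q(z-x)\dd z .
\]
The smoothing noise $q_0$ is uniform on $[-r,r]^d$, and the smoothed classifier predicts $1$ at $x$ when $P(x,h,q_0)>\frac12$. We fix an attack norm $\ell_p$ with $1<p\le\infty$, and write $p^*\in[1,\infty)$ for the conjugate exponent. For $p=2$, the following definitions are those of \cite{ettedgui}.

\begin{definition}[\textbf{Perfect and noise-based certificates}]
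For a finite family $\Q$ of noises, let $\mathcal G_\Q$ be the set of classifiers $g$ with $P(x,g,q)=P(x,h,q)$ for all $q\in\Q$. Then
\[
\PC(h,q_0,x,\epsilon)=\inf_{\|\delta\|_p\le\epsilon}P(x+\delta,h,q_0),
\qquad
\NC(h,q_0,x,\epsilon,\Q)=\inf_{g\in\mathcal G_\Q}\PC(g,q_0,x,\epsilon).
\]
\end{definition}

Thus $\NC$ is the best lower bound on $\PC$ that can be deduced from the responses. We study the price of making it accurate.

\begin{definition}[\textbf{Noise complexity}]
For $\xi\in(0,1)$, let $N_p(d,r,\epsilon,\xi)$ be the least size of a family $\Q\ni q_0$ such that, for every classifier $h$ and every $x$,
\[
\NC(h,q_0,x,\epsilon,\Q)\ge\PC(h,q_0,x,\epsilon)-\xi .
\]
\end{definition}

\begin{definition}[\textbf{Effective attack size and threshold constant}]\label{def:m}
We set
\[
m=\frac{\epsilon}{2r}\,d^{1-1/p},
\qquad
\kappa_p=\Big(\frac12\int_1^3u^{p^*}\dd u\Big)^{1/p^*}.
\]
In particular, $\kappa_2=\sqrt{13/3}$ and $\kappa_\infty=2$.
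\end{definition}

The number $m$ is the largest value of $\|\delta\|_1/(2r)$ over all attacks. When the entries of $\delta$ are small, $\|\delta\|_1/(2r)$ is the expected number of coordinates in which a point of the shifted cube leaves the original cube.

By translation and scaling, \emph{all constructions and proofs take $x=0$ and $2r=1$}. We then write
\[
a=\frac{\epsilon}{2r},\qquad t=\frac md=a\,d^{-1/p},\qquad \kappa=\kappa_p,\qquad I_s=[s-\tfrac12,s+\tfrac12],\qquad M=I_0 .
\]
An attack is a vector with $\|\delta\|_p\le a$. The attacked noise $q_\delta$ is the indicator of $\prod_i I_{\delta_i}$, so that $P(\delta,h,q_0)=\int hq_\delta$. Both of our bounds are built on the nondecreasing function
\begin{equation}\label{eq:y}
y(u)=t\,(u/\kappa)^{p^*-1},\qquad 1\le u\le3 .
\end{equation}
If $U$ is uniform on $[1,3]$, then $\|y(U)\|_{L^p}=t$ and $\E[U\,y(U)]=\kappa t$.

\section{Limitations of small families of noises}\label{sec:lower}

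A \emph{deterministic adaptive strategy} chooses each noise as a function of the previous responses. Its certificate is $\NC$, computed for the family that it ends up querying.

\medskip
{\em\textbf{Intuition of Theorem~\ref{thm:lower}.} A point of a randomly shifted cube carries information about the shift only in those coordinates that lie near a face. This is a random set of order $m$ coordinates. The information cannot be imitated by interactions among fewer than about $\kappa m$ of them, and a small family of noises cannot account for the roughly $\binom{d}{\kappa m}$ possible interactions.}

\begin{theorem}[\textbf{Failure below the threshold}]\label{thm:lower}
Let $1<p\le\infty$ and $\alpha\in(0,1)$. There are $c,C>0$, depending only on $p$ and $\alpha$, such that the following holds whenever $C\le m\le d/C$. For every $x$ and every family of noises with
\[
\ln|\Q|\le(1-\alpha)\,\kappa_p\,m\ln(d/m),
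\]
there is a classifier $h$ such that
\[
\PC(h,q_0,x,\epsilon)\ge1-e^{-cm}
\qquad\text{and}\qquad
\NC(h,q_0,x,\epsilon,\Q)\le e^{-cm}.
\]
The same holds for every deterministic adaptive strategy whose number of queries obeys this bound.
\end{theorem}

\paragraph{Sketch of proof of Theorem~\ref{thm:lower}.}
By duality, it suffices to show that some $q_\delta$ has no useful $L^1$ approximation in $\Span\Q$. We draw the coordinates of $\delta$ independently, with a law close to that of $\pm y(U)$. For fixed $z$, the value $q_\delta(z)$ is a conjunction of conditions on the $\delta_i$. We prove that a condition satisfied with probability $w$ contributes $\min(1,2-2w)$ to the degree needed to approximate this conjunction in relative $L^1$ error. These contributions add up to nearly $\kappa m$. Hypercontractivity then turns the bound on the degree into a bound on the dimension. The full proof is in Appendix~\ref{app:lower}. $\square$

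\medskip
A noise whose support is the decision region would give $\NC=\PC$, as in \cite{li}. Theorem~\ref{thm:lower} shows that, in the worst case, no deterministic strategy can find such a noise with a number of queries below the threshold.

\section{Reaching the perfect certificate with the fewest noises}\label{sec:upper}

\subsection{An explicit family of noises}

Our noises are product distributions. Most of their coordinates follow one fixed profile, and only a few probe the neighborhood of a face. For $A\subset\R$, we write $|A|$ for the Lebesgue measure of $A$.

\textbf{The profile.} For $s\ge0$ and $z\in\R$, let
\begin{equation}\label{eq:b}
\varphi(s)=1+\big|\{u\in[1,3]:y(u)\le s\}\big|,\qquad
B(s)=\frac{1+\varphi(s)}4,\qquad
b(z)=\begin{cases}B(\frac12-|z|)&\text{if }z\in M,\\0&\text{otherwise.}\end{cases}
\end{equation}
For $p=2$, $\varphi(s)$ is $\kappa s/t$ clipped to $[1,3]$. So $b$ equals $\frac12$ near the ends of $M$ and rises linearly to $1$.

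\textbf{The cells.} Fix $\eta\in(0,\frac14]$ and set
\[
L=2+2\left\lceil\frac{\ln(d^{1/p}/\eta)}{\ln(1+\eta)}\right\rceil .
\]
The points $0$ and $\pm\eta t(1+\eta)^j$, for $0\le j<L/2$, cut an interval containing $[-a,a]$ into $L$ closed intervals. These are the cells of level $0$. The cells of level $l$ are the halves of the cells of level $l-1$. For a cell $D$, let $J(D)=\bigcap_{s\in D}I_s$, which has measure $(1-|D|)_+$.

\begin{definition}[\textbf{The family $\Q_k$}]\label{def:Q}
We give weights to the following nonnegative functions on $\R$.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item The function $b^2$ has weight $0$.
\item For a cell $D$ of level $0$, the functions $\one_{J(D)\cap M}$, $b\,\one_{J(D)\cap M}$ and $\one_{J(D)\setminus M}$ have weight $1$.
\item For a cell $D$ of level $l\ge1$ with parent $D'$, the function $\one_{J(D)\setminus J(D')}$ has weight $l$.
\end{itemize}
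The family $\Q_k$ consists of $q_0$ and of all products $f_1(z_1)\cdots f_d(z_d)$ of these functions that have total weight at most $k$ and positive integral, normalized to be densities.
\end{definition}

\subsection{Approximation results}

{\em\textbf{Intuition of Theorem~\ref{thm:upper}.} The indicator of a cube is its own square. We may therefore approximate it in $L^2$, where orthogonality is available, and square the result to obtain an approximation in $L^1$. Squaring doubles the number of exceptional coordinates. We avoid this loss for the coordinates that leave the original cube by treating them exactly. The profile $b$ balances the two costs.}

\begin{theorem}[\textbf{Explicit approximation theorem}]\label{thm:upper}
Let $1<p\le\infty$, $d\ge1$, $r,\epsilon>0$, $\xi\in(0,1)$ and $\eta\in(0,\frac14]$. Set
\[
k=\Big\lceil(\kappa_p+22\eta)\,m+\frac2\eta\ln\frac2\xi\Big\rceil .
\]
Then $|\Q_k|\le1+\binom{d+k}{k}(5L)^k$, and for every measurable classifier $h$ and every $x$,
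\[
\NC(h,q_0,x,\epsilon,\Q_k)\ge\PC(h,q_0,x,\epsilon)-\xi .
\]
\end{theorem}

\paragraph{Sketch of proof of Theorem~\ref{thm:upper}.}
We split each interval $I_{\delta_i}$ into a part inside $M$, a part outside $M$, and dyadic remainders. The indicator of the inner part is split further into a multiple of $b$ and an orthogonal residual. The squared norms of these pieces sum to $1$, so they define a random cost for each coordinate. The expected total cost is at most $(\kappa+8\eta)m$. We discard the terms of cost above $k$ and square what remains. The result lies in $\Span\Q_k$, and a Chernoff bound shows that it is $\xi$-close to $q_\delta$ in $L^1$. The full proof is in Appendix~\ref{app:upper}. $\square$

\medskip
Together, the two theorems give our main result.

\begin{theorem}[\textbf{Sharp approximation theorem}]\label{thm:main}
Let $1<p\le\infty$, $A>0$ and $\alpha\in(0,1)$. There are $c,C>0$ such that, whenever $\epsilon\le Ar$, $C\le m\le d/C$ and $e^{-cm}\le\xi\le1-e^{-cm}$,
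\[
(1-\alpha)\,\kappa_p\,m\ln\frac dm\ \le\ \ln N_p(d,r,\epsilon,\xi)\ \le\ (1+\alpha)\,\kappa_p\,m\ln\frac dm .
\]
\end{theorem}

\begin{corollary}[\textbf{Fixed attack size}]\label{cor:main}
Fix $r,\epsilon>0$, $\xi\in(0,1)$ and $1<p<\infty$. As $d\to\infty$,
\[
\ln N_p(d,r,\epsilon,\xi)\sim\frac{\kappa_p}{2p}\,\frac\epsilon r\,d^{1-1/p}\ln d .
\]
In particular, $\ln N_2(d,r,\epsilon,\xi)\sim\sqrt{13/48}\;\frac\epsilon r\sqrt d\,\ln d$.
\end{corollary}

The $\ell_\infty$ norm behaves differently. If $\epsilon/r$ is a sufficiently small constant and $d$ is large, Theorem~\ref{thm:main} places $\ln N_\infty$ within a factor $1\pm\alpha$ of $d\,\frac\epsilon r\ln\frac{2r}\epsilon$. An exponential number of noises is therefore necessary against $\ell_\infty$ attacks, whereas it is unnecessary for every finite $p>1$.

\section{Discussion on computational cost}

One obstacle identified in \cite{ettedgui} is the fitting of the multipliers of a generalized Neyman--Pearson set. Our construction does not need them. The proof of Theorem~\ref{thm:upper} gives explicit coefficients $c_q(\delta)$ such that $\sum_{q\in\Q_k}c_q(\delta)\,q$ is $\xi$-close to $q_\delta$ in $L^1$. Hence
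\[
\inf_{\|\delta\|_p\le\epsilon}\ \sum_{q\in\Q_k}c_q(\delta)\,P(x,h,q)\ -\ \xi
\]
is a valid certificate, and it is at least $\PC-2\xi$. Each noise can be sampled one coordinate at a time.

Two costs are not measured by our results. The minimization over $\delta$ remains to be done. Moreover, as in \cite{ettedgui}, we count exact responses, and not the Monte Carlo samples that would be used to estimate them.

\section{Conclusion \& Future Works}

\textbf{Randomized certificates.}
Theorem~\ref{thm:lower} concerns certificates that hold for every classifier consistent with the responses. It does not cover randomized procedures that are allowed a small probability of error. Results on related estimation problems in Gaussian space \cite{dmn} suggest that such procedures can be much cheaper.

\textbf{Finer asymptotics.}
We have found the leading term of $\ln N_p$. The second-order term, and the width of the transition, remain open.

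\textbf{Conclusion.}
For uniform smoothing and $\ell_2$ attacks, a subexponential number of noises yields a nearly perfect certificate, with no assumption on the classifier. The family $\Q_k$ is optimal up to a factor $1+o(1)$ in the exponent. Any substantial further saving must use prior information on the classifier or leave the model of noise-based certificates.

\appendix

\section{Definitions and classical results}

On $\{\pm1\}^n$, norms and inner products refer to the uniform probability. A \emph{character} is a product of distinct bits, and its degree is the number of these bits. The characters form an orthonormal basis. Besides the Hahn--Banach theorem and the Hoeffding and Chernoff bounds, we use the following facts.

\begin{description}[itemsep=2pt]
\item[Hypercontractivity] \cite[Theorem~9.21]{odonnell}. If $F:\{\pm1\}^n\to\R$ has degree at most $j$ and $s\ge2$, then $\|F\|_s\le(s-1)^{j/2}\|F\|_2$.
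\item[Auerbach's lemma.] Every finite-dimensional normed space has a basis of unit vectors $F_i$ such that $|c_j|\le\|\sum_ic_iF_i\|$ for all scalars $c_i$ and all $j$.
\item[Lyapunov's theorem] \cite{dww}. Given $f_1,\dots,f_n\in L^1(\R^d)$ and a measurable $g:\R^d\to[0,1]$, there is a measurable $h:\R^d\to\{0,1\}$ with $\int hf_i=\int gf_i$ for all $i$.
\item[Minimax theorem] \cite{sion}. Let $K$ be a compact convex set and $V$ a convex set, each in a topological vector space. If $\Phi:K\times V\to\R$ is continuous and affine in each variable, then $\min_K\sup_V\Phi=\sup_V\min_K\Phi$.
\end{description}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{The degree of a biased conjunction}

\begin{lemma}[\textbf{Dual witness}]\label{lem:witness}
Let $\beta\in(0,1)$ and $0<\gamma<\min(1,2\beta)$. There is $c>0$ such that, for all large $n$, some $G:\{0,\dots,n\}\to\R$ has the following properties.
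\begin{enumerate}[itemsep=0pt,topsep=2pt,label=(\roman*)]
\item $|G(j)-\one\{j=0\}|\le e^{-cn}$ for all $j$.
\item If $Z\sim\Bin(n,\beta)$, then $\E[G(Z)f(Z)]=0$ for every real polynomial $f$ of degree at most $\gamma n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\beta/(1-\beta)$. It suffices to prove that every such $f$ satisfies
\begin{equation}\label{eq:primal}
|f(0)|\le e^{-cn}\sum_{j=0}^n\binom nj\rho^j|f(j)| .
\end{equation}
Indeed, \eqref{eq:primal} says that the functional $f\mapsto\E[\one\{Z=0\}f(Z)]$ has norm at most $e^{-cn}$ on these polynomials, for the norm $\E|f(Z)|$. By Hahn--Banach, it equals $\E[G'(Z)f(Z)]$ for some $G'$ with $\|G'\|_\infty\le e^{-cn}$. We then take $G=\one_{\{0\}}-G'$.

The right side of \eqref{eq:primal} increases with $\beta$, and the condition on $\gamma$ is the same for all $\beta\ge\frac12$. So we may assume $\beta\le\frac12$. Put $\gamma_0=\beta-\gamma/2>0$.

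Let $\sigma\in\{0,1\}^{2n}$ have independent Bernoulli$(\beta)$ coordinates, let $|\sigma|$ be their sum, and let $F(\sigma)=f(|\sigma|/2)$. If $F\equiv0$, then $f(0)=0$ and \eqref{eq:primal} holds. Otherwise, normalize so that $\E F^2=1$. Expand $F$ in the orthonormal basis
\[
\prod_{i\in T}\frac{\beta-\sigma_i}{\sqrt{\beta(1-\beta)}},\qquad T\subset\{1,\dots,2n\}.
\]
The coefficients $\widehat F(T)$ vanish for $|T|>\gamma n$.

\emph{Step 1: $F$ has little mass at the origin.} By Cauchy--Schwarz and Hoeffding's inequality,
\begin{equation}\label{eq:s1}
(1-\beta)^{2n}f(0)^2\le(1-\beta)^{2n}\sum_{|T|\le\gamma n}\rho^{|T|}=\Pb\big(\Bin(2n,\beta)\le\gamma n\big)\le e^{-4n\gamma_0^2}.
\end{equation}

\emph{Step 2: $F$ has substantial mass on even strings.} This step is in the spirit of the eigenvalue bounds for Hamming balls in \cite{ft}. Let $\nu=\E[F^2\one\{|\sigma|\text{ even}\}]$. Fix a coordinate $i$, and let $F_0,F_1$ be the restrictions of $F$ to $\sigma_i=0,1$. The edges $\{\sigma,\sigma'\}$ in direction $i$ match the even strings with the odd ones. Cauchy--Schwarz therefore gives
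\[
\sqrt{\beta(1-\beta)}\;\E|F_0F_1|=\sum_{\{\sigma,\sigma'\}}\sqrt{\Pb(\sigma)\Pb(\sigma')}\,|F(\sigma)F(\sigma')|\le\sqrt{\nu(1-\nu)}\le\sqrt\nu .
\]
Let $\Var_i$ denote the variance in coordinate $i$. Since $1-\beta\ge\beta$ and $2\sqrt{\beta(1-\beta)}\le1$,
\[
\E\Var_iF=\beta(1-\beta)\E(F_0-F_1)^2\ge\beta\,\E\big[(1-\beta)F_0^2+\beta F_1^2\big]-2\beta(1-\beta)\E|F_0F_1|\ge\beta-\sqrt\nu .
\]
On the other hand, $\sum_i\E\Var_iF=\sum_T|T|\widehat F(T)^2\le\gamma n$. Summing over the $2n$ coordinates gives $\sqrt\nu\ge\gamma_0$.

\emph{Step 3: the even strings are controlled by the $L^1$ norm.} By log-concavity of the binomial coefficients, $\binom{2n}{2j}=\sum_i\binom ni\binom n{2j-i}\le(n+1)\binom nj^2$. Hence
\begin{equation}\label{eq:s3}
\gamma_0^2\le\nu=(1-\beta)^{2n}\sum_{j=0}^n\binom{2n}{2j}\rho^{2j}f(j)^2\le(n+1)(1-\beta)^{2n}\Big(\sum_{j=0}^n\binom nj\rho^j|f(j)|\Big)^2 .
\end{equation}
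Comparing \eqref{eq:s1} and \eqref{eq:s3} gives \eqref{eq:primal} with the factor $\gamma_0^{-1}\sqrt{n+1}\,e^{-2n\gamma_0^2}$. This is at most $e^{-n\gamma_0^2}$ for large $n$.
\end{proof}

\subsection{A random attack}

In the rest of Appendix~\ref{app:lower}, $\eta=\alpha/5$ and $\Lambda=\ln(d/m)$. The positive constants $c$ and those in $O(\cdot)$ depend only on $p$ and $\alpha$, and $c$ may change from line to line. We assume that $m$ and $\Lambda$ are large enough in terms of $p$ and $\alpha$.

Cut $[1,3]$ into $2^{\ell-1}$ equal intervals, and let $U^-$ be the left endpoint of the one containing $U$. Fix $\ell=\ell(p,\eta)$ so large that $\E[U\,y(U^-)]\ge(1-\eta)\kappa t$. With an independent uniform sign, let
\[
\theta=\pm(1-\eta)\,y(U^-).
\]
We regard $\theta$ as a function of a uniform label in $\Omega=\{\pm1\}^\ell$, which encodes the sign and the interval. Since $\theta=O(t)$, we have $|\theta|<\frac12$.

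For $\omega$ uniform in $\Omega^d$, put $\delta(\omega)=(\theta(\omega_1),\dots,\theta(\omega_d))$ and $q_\omega=q_{\delta(\omega)}$. Call $\omega$ \emph{admissible} if $\|\delta(\omega)\|_p\le a$. For $p=\infty$, every $\omega$ is admissible. For finite $p$, we have $\E\|\delta(\omega)\|_p^p\le(1-\eta)^pdt^p=(1-\eta)^pa^p$. In both cases, using Markov's inequality in the second,
\begin{equation}\label{eq:adm}
\Pb(\omega\text{ is admissible})\ge\eta .
\end{equation}

For $s\in\R$, let
\[
w(s)=\Pb(s\in I_\theta)=\Pb(\theta\ge|s|-\tfrac12).
\]
This is a density on $\R$, and $\E q_\omega(z)=\prod_iw(z_i)$. We call the corresponding product measure $\mu$. The values of $w$ other than $0$ and $1$ are among $w_j=j2^{-\ell}$, for $0<j<2^\ell$. Define $\lambda_j$ by $\int_{\{w=w_j\}}w=\lambda_jt$. The law of $\theta/t$ depends only on $p$ and $\eta$, hence so does $\lambda_j$. From now on, $j$ ranges over the indices with $\lambda_j>0$, and $\lambda=\sum_j\lambda_j$.

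\begin{lemma}[\textbf{Origin of the constant}]\label{lem:const}
We have $\sum_j\lambda_j\min(1,2-2w_j)\ge(1-\eta)^2\kappa$.
\end{lemma}

\begin{proof}
Let $\Gamma(v)=v\min(1,2-2v)$, which vanishes at $0$ and $1$. Then $t$ times the sum equals
\[
\int_\R\Gamma(w(s))\dd s=2\int_\R\Gamma\big(\Pb(\theta\ge s)\big)\dd s .
\]
For $s>0$, put $\varsigma=\varsigma(s)=\Pb(|\theta|>s)$. By the symmetry of $\theta$, the right side equals
\[
2\int_0^\infty\Big[\Gamma\Big(\frac\varsigma2\Big)+\Gamma\Big(1-\frac\varsigma2\Big)\Big]\dd s=\int_0^\infty(3\varsigma-\varsigma^2)\dd s .
\]
Since $|\theta|$ is a nondecreasing function of $U$, the event $\{|\theta|>s\}$ is almost surely $\{U>3-2\varsigma\}$. Thus $\E[U\one\{|\theta|>s\}]=3\varsigma-\varsigma^2$. The integral is therefore $\E[U|\theta|]\ge(1-\eta)^2\kappa t$.
\end{proof}

For $z\in\R^d$, define
\[
S_j(z)=\{i:w(z_i)=w_j\},\qquad S(z)=\bigcup_jS_j(z),\qquad C_z=\{\omega:q_\omega(z)=1\}.
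\]
Call $z$ \emph{regular} if $w(z_i)=1$ for all $i\notin S(z)$, and $(1-\eta)\lambda_jm\le|S_j(z)|\le2\lambda_jm$ for all $j$. Under $\mu$, the first condition holds almost surely, and $|S_j(z)|\sim\Bin(d,\lambda_jt)$ has mean $\lambda_jm$. By Chernoff's bound,
\begin{equation}\label{eq:reg}
\mu(z\text{ is not regular})\le e^{-cm}.
\end{equation}
We identify $\Omega^d$ with $\{\pm1\}^{\ell d}$. The \emph{support} of a character is the set of $i\in\{1,\dots,d\}$ such that it involves a bit of $\omega_i$. Put $k_*=(1-4\eta)\kappa m$.

\begin{lemma}[\textbf{Conjunctions have high degree}]\label{lem:Gz}
For every regular $z$, there is $G_z:\Omega^d\to\R$ with $\|G_z-\one_{C_z}\|_\infty\le e^{-cm}$ such that every character in the expansion of $G_z$ has a support $T\subset S(z)$ with $|T|\ge k_*$.
\end{lemma}

\begin{proof}
Let $n_j=|S_j(z)|$, and let $Z_j(\omega)$ be the number of $i\in S_j(z)$ with $z_i\notin I_{\theta(\omega_i)}$. The $Z_j$ are independent, $Z_j\sim\Bin(n_j,1-w_j)$, and $\one_{C_z}=\prod_j\one\{Z_j=0\}$. Let $G_j$ be given by Lemma~\ref{lem:witness} with
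\[
n=n_j,\qquad\beta=1-w_j,\qquad\gamma=\gamma_j:=(1-\eta)\min(1,2-2w_j).
\]
Set $G_z=\prod_jG_j(Z_j)$. There are $O(1)$ factors and each $n_j$ is of order $m$, which gives the uniform bound. Since $G_z$ depends only on the labels in $S(z)$, all supports lie in $S(z)$.

Let $\chi=\prod_j\chi_j$ be a character, where $\chi_j$ has support $T_j\subset S_j(z)$. Given the indicators counted by $Z_j$, the conditional mean of $\chi_j$ depends only on those indexed by $T_j$. It is thus a multilinear polynomial of degree at most $|T_j|$ in these indicators. Given $Z_j$, a product of $l$ distinct indicators has mean $\binom{Z_j}l/\binom{n_j}l$. So $\E[\chi_j\mid Z_j]$ is a polynomial in $Z_j$ of degree at most $|T_j|$; this is the symmetrization of \cite{mp}.

It follows that $\langle G_z,\chi\rangle=\prod_j\E[G_j(Z_j)\chi_j]$ vanishes unless $|T_j|>\gamma_jn_j$ for all $j$. In that case, Lemma~\ref{lem:const} gives $\sum_j|T_j|\ge(1-\eta)^4\kappa m\ge k_*$.
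\end{proof}

\subsection{From degree to dimension}

\begin{proposition}[\textbf{Translated cubes resist approximation}]\label{prop:rigid}
There is $c_0=c_0(p,\alpha)>0$ with the following property. Let $V\subset L^1(\R^d)$ be a subspace of dimension at most $N=\exp((1-5\eta)\kappa m\Lambda)$. For every choice of functions $v_\omega\in V$, $\omega\in\Omega^d$,
\[
\E\int(q_\omega-v_\omega)_+\ \ge\ 1-e^{-c_0m}\Big(1+\E\int|v_\omega|\Big).
\]
\end{proposition}

\begin{proof}
Write $v_\omega=\sum_nc_n(\omega)f_n$ in a basis $(f_n)$ of $V$, and let $\mathcal W$ be the span of the functions $c_n$ on $\Omega^d$. Then $\dim\mathcal W\le N$. For each $z$, the function $F_z(\omega)=v_\omega(z)$ belongs to $\mathcal W$.

\emph{Step 1: removing a few attacks.} Take an Auerbach basis of $(\mathcal W,\|\cdot\|_1)$, and let $H$ be the sum of the absolute values of its elements. Then $\E H\le N$, and $|F|\le H\|F\|_1$ pointwise for all $F\in\mathcal W$. The set $Y=\{H\le e^mN\}$ satisfies
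\[
\Pb(Y^c)\le e^{-m},\qquad\|F\one_Y\|_\infty\le e^mN\|F\|_1\quad\text{for all }F\in\mathcal W .
\]

\emph{Step 2: passing from $L^1$ to $L^2$.} We follow the usual proof of the level-$k$ inequalities \cite[Chapter~9]{odonnell}. Let $n_*=2\ell\lambda m$, and let $\Pi$ be the orthogonal projection onto the characters of degree at most $n_*$. For $F'=F\one_Y$ with $F\in\mathcal W$, H\"older's inequality and hypercontractivity give
\[
\|\Pi F'\|_2^2=\langle\Pi F',F'\rangle\le\|\Pi F'\|_\Lambda\|F'\|_{\Lambda/(\Lambda-1)}\le\Lambda^{n_*/2}\|\Pi F'\|_2\,\|F'\|_1^{1-1/\Lambda}\|F'\|_\infty^{1/\Lambda}.
\]
Since $\ln N\le3m\Lambda$, we have $(e^mN)^{1/\Lambda}\le e^{4m}$. Therefore
\begin{equation}\label{eq:R}
\|\Pi(F\one_Y)\|_2\le R\,\|F\|_1,\qquad R:=\Lambda^{n_*/2}e^{4m}.
\end{equation}

\emph{Step 3: few characters are heavy.} Let $\Pi'$ be the orthogonal projection onto the space $\{\Pi(F\one_Y):F\in\mathcal W\}$. Call a character $\chi$ \emph{heavy} if $\|\Pi'\chi\|_2>(e^m2^{n_*}R)^{-1}$. We use the classical trace bound for widths in Hilbert space \cite{pinkus}: $\sum_\chi\|\Pi'\chi\|_2^2=\operatorname{rank}\Pi'\le N$. It shows that there are at most $Ne^{O(m\ln\Lambda)}$ heavy characters.

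Under $\mu$, the set $S(z)$ contains each index independently with probability $\lambda t=\lambda e^{-\Lambda}\le1$. So the probability that it contains the support of some heavy character whose support has size at least $k_*$ is at most
\[
Ne^{O(m\ln\Lambda)}(\lambda e^{-\Lambda})^{k_*}=\exp\big(-\eta\kappa m\Lambda+O(m\ln\Lambda)\big)\le e^{-m}.
\]
Let $\mathcal Z$ be the set of regular $z$ for which this does not happen. By \eqref{eq:reg}, $\mu(\mathcal Z^c)\le e^{-cm}$.

\emph{Step 4: $\mathcal W$ has little correlation with $C_z$.} Let $z\in\mathcal Z$ and $F\in\mathcal W$. The function $G_z$ of Lemma~\ref{lem:Gz} depends on at most $n_*$ bits, and $\|G_z\|_\infty\le2$. It is therefore a combination of at most $2^{n_*}$ characters, each of degree at most $n_*$ and with a coefficient of modulus at most $2$. By Lemma~\ref{lem:Gz} and the definition of $\mathcal Z$, none of them is heavy. For each of them, \eqref{eq:R} gives
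\[
|\langle F\one_Y,\chi\rangle|=|\langle\Pi(F\one_Y),\Pi'\chi\rangle|\le e^{-m}2^{-n_*}\|F\|_1 .
\]
Consequently,
\begin{equation}\label{eq:corr}
|\langle F\one_Y,\one_{C_z}\rangle|\le\big(2e^{-m}+\|G_z-\one_{C_z}\|_\infty\big)\|F\|_1\le e^{-cm}\|F\|_1 .
\end{equation}

\emph{Step 5: integration.} Since $q_\omega$ takes values in $\{0,1\}$, we have $(q_\omega-v_\omega)_+\ge q_\omega(1-v_\omega)$. Hence
\[
\E\int(q_\omega-v_\omega)_+\ge\E\Big[\one_Y\int_{\mathcal Z}q_\omega(1-v_\omega)\Big]\ge\Pb(Y)-\mu(\mathcal Z^c)-\int_{\mathcal Z}\langle F_z\one_Y,\one_{C_z}\rangle\dd z .
\]
We conclude by \eqref{eq:corr}, since $\int\|F_z\|_1\dd z=\E\int|v_\omega|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $V=\Span\Q$, $\zeta=e^{-c_0m}$ and $\tau=3\sqrt{\zeta/\eta}$, so that $\tau<\frac12$ for large $m$. For each $\omega$, let
\[
\operatorname{val}(\omega)=\min\Big\{\int gq_\omega\ :\ g:\R^d\to[0,1],\ \int gq=1-\tau\text{ for all }q\in\Q\Big\}.
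\]
The constant $1-\tau$ is feasible, and the set $\{0\le g\le1\}$ is weak-$*$ compact in $L^\infty$. We apply the minimax theorem to $\int gq_\omega-\int(g-1+\tau)v$, with $v\in V$. Writing $e^+(v)=\int(q_\omega-v)_+$ and $e^-(v)=\int(v-q_\omega)_+$, and noting that $\int v=1-e^+(v)+e^-(v)$, we obtain
\[
\operatorname{val}(\omega)=\sup_{v\in V}\Big[(1-\tau)\int v-e^-(v)\Big]=\sup_{v\in V}\Big[(1-\tau)\big(1-e^+(v)\big)-\tau e^-(v)\Big].
\]

Suppose that $\operatorname{val}(\omega)>\tau$ for every admissible $\omega$. For each such $\omega$, there is then $v_\omega\in V$ with $e^+(v_\omega)<1-\tau$ and $e^-(v_\omega)<1/\tau$. In particular, $1+\int|v_\omega|\le3+1/\tau\le4/\tau$. For the other $\omega$, take $v_\omega=0$. By \eqref{eq:adm} and Proposition~\ref{prop:rigid},
\[
1-\eta\tau\ \ge\ \E\int(q_\omega-v_\omega)_+\ \ge\ 1-\frac{4\zeta}\tau .
\]
This contradicts $\eta\tau^2=9\zeta$. So $\operatorname{val}(\omega)\le\tau$ for some admissible $\omega$. By Lyapunov's theorem, there is a $\{0,1\}$-valued classifier $g$ with $\int gq_\omega\le\tau$ and response $1-\tau$ to every $q\in\Q$.

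It remains to construct $h$. Translation is continuous in $L^1$, so the set $\{q_\delta:\|\delta\|_p\le a\}$ is compact and contains a finite $\tau$-net. Apply Lyapunov's theorem to the constant $1-\tau$. It gives a classifier $h$ with response $1-\tau$ to every element of $\Q$ and of the net. Then $\PC(h,q_0,0,\epsilon)\ge1-2\tau$. Moreover $g\in\mathcal G_\Q$, so $\NC(h,q_0,0,\epsilon,\Q)\le\tau$. Finally, $2\tau\le e^{-cm}$.

For an adaptive strategy, note that $\tau$ does not depend on $\Q$. Answer $1-\tau$ to each query, and let $\Q$ be the family of noises queried. The classifier $h$ constructed for this family gives exactly these answers. On $h$, the strategy therefore queries $\Q$, and the conclusion follows.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

\subsection{The cost of the profile}

\begin{lemma}[\textbf{Cost of an attack}]\label{lem:cost}
For $s\in\R$, let $\operatorname{cost}(s)=|I_s\setminus M|+2\|\one_{I_s\cap M}-b\|_2^2$. If $\|\delta\|_p\le a$, then $\sum_i\operatorname{cost}(\delta_i)\le\kappa m$.
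\end{lemma}

\begin{proof}
The cost is even in $s$, so let $s\ge0$. We have $|I_s\setminus M|\le s$ and $M\setminus I_s\subset[-\frac12,-\frac12+s]$. The function $B$ is nondecreasing with values in $[\frac12,1]$, so $b(-\frac12+u)\le B(u)$ for $u\ge0$. Therefore
\[
\|\one_{I_s\cap M}-b\|_2^2=\int_M(1-b)^2+\int_{M\setminus I_s}(2b-1)\le2\int_0^\infty(1-B)^2+\int_0^s(2B-1).
\]
Since $4B-1=\varphi$, this gives
\begin{equation}\label{eq:cost}
\operatorname{cost}(s)\le\frac14\int_0^\infty(3-\varphi)^2+\int_0^s\varphi .
\end{equation}

Write $y(u)=t'u^{p^*-1}$ with $t'=t\kappa^{1-p^*}$. Up to endpoints, the set $\{u:y(u)>s'\}$ is the interval $[\varphi(s'),3]$. Hence $\frac14(3-\varphi(s'))^2=\E[(3-U)\one\{y(U)>s'\}]$. The first term of \eqref{eq:cost} is thus
\[
\E[(3-U)y(U)]=t'\Big(\frac{3^{p^*+1}-3}{2p^*}-\kappa^{p^*}\Big)=t'\,\frac{\kappa^{p^*}-1}{p^*},
\]
where we used $3^{p^*+1}-1=2(p^*+1)\kappa^{p^*}$. With $v=\varphi(s)$, the second term is
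\[
s+\int_1^3(s-y(u))_+\dd u=s+\int_1^v(s-y(u))\dd u=vs-t'\,\frac{v^{p^*}-1}{p^*}.
\]

Now let $v_i=\varphi(|\delta_i|)$ and $\bar v=(\frac1d\sum_iv_i^{p^*})^{1/p^*}$. H\"older's inequality gives $\sum_iv_i|\delta_i|\le\bar vm$. By convexity, $\kappa^{p^*}-\bar v^{p^*}\le p^*\kappa^{p^*-1}(\kappa-\bar v)$. We conclude that
\[
\sum_i\operatorname{cost}(\delta_i)\le\bar vm+dt'\,\frac{\kappa^{p^*}-\bar v^{p^*}}{p^*}\le\bar vm+m(\kappa-\bar v)=\kappa m.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{Step 1: the size of the family.} There is one function of weight $0$. There are at most $5L$ of weight $1$, and at most $2^lL\le(5L)^l$ of weight $l\ge2$. The number of vectors of $d$ nonnegative integer weights with sum at most $k$ is $\binom{d+k}k$. Each of them gives at most $(5L)^k$ products. This proves the bound on $|\Q_k|$.

\emph{Step 2: reduction to $L^1$ approximation.} It suffices to find, for each attack $\delta$, some $v\in\Span\Q_k$ with $\|q_\delta-v\|_1\le\xi$. Indeed, every $g\in\mathcal G_{\Q_k}$ satisfies $\int(h-g)v=0$ and $|h-g|\le1$. Hence
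\[
\int gq_\delta=\int hq_\delta-\int(h-g)(q_\delta-v)\ge\PC(h,q_0,0,\epsilon)-\xi .
\]

\emph{Step 3: decomposition of one coordinate.} Fix $\delta$. For each $i$, choose nested cells $D_{i,0}\supset D_{i,1}\supset\cdots$ containing $\delta_i$, where $D_{i,l}$ has level $l$. Let $\Delta_i=|D_{i,0}|$. By construction $\Delta_i\le\eta(t+|\delta_i|)$, and $\|\delta\|_1\le m$, so
\begin{equation}\label{eq:Delta}
\sum_i\Delta_i\le2\eta m .
\end{equation}
The sets $J(D_{i,l})$ increase with $l$, lie in $I_{\delta_i}$, and have measure $(1-2^{-l}\Delta_i)_+\to1$. Up to a null set, $I_{\delta_i}$ is therefore partitioned into
\[
K_i=J(D_{i,0})\cap M,\qquad O_i=J(D_{i,0})\setminus M,\qquad E_{i,l}=J(D_{i,l})\setminus J(D_{i,l-1})\quad(l\ge1),
\]
and $|E_{i,l}|\le2^{-l}\Delta_i$.

Write $\one_{K_i}=\psi_i^0+\psi_i^1$, where $\psi_i^0$ is the orthogonal projection of $\one_{K_i}$ onto the line spanned by $b$ in $L^2(\R)$. Then $\|\psi_i^0\|_2^2+\|\psi_i^1\|_2^2=|K_i|$. Since $0\le b\le1$ and $|(I_{\delta_i}\cap M)\setminus K_i|\le\Delta_i$,
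\[
\|\psi_i^1\|_2^2\le\|\one_{K_i}-b\|_2^2\le\|\one_{I_{\delta_i}\cap M}-b\|_2^2+\Delta_i .
\]
Lemma~\ref{lem:cost} and \eqref{eq:Delta} now give
\begin{equation}\label{eq:mean}
\sum_i\big(|O_i|+2\|\psi_i^1\|_2^2\big)\le(\kappa+4\eta)m\le4m .
\end{equation}

\emph{Step 4: a random cost.} Independently for each $i$, draw a symbol and an associated cost $X_i$ as follows:
\[
\begin{array}{c|cccc}
\text{symbol}&(K,0)&(K,1)&O&E_l\\\hline
\text{probability}&\|\psi_i^0\|_2^2&\|\psi_i^1\|_2^2&|O_i|&|E_{i,l}|\\
\text{cost }X_i&0&2&1&l
\end{array}
\]
Let $X=\sum_iX_i$. By \eqref{eq:Delta}, \eqref{eq:mean} and $\sum_ll2^{-l}=2$, we have $\E X\le(\kappa+8\eta)m$. Since $\sum_ll^2(e^{1/4}/2)^l<24$, we also have
\[
\frac12\sum_i\E\big[X_i^2e^{X_i/4}\big]\le2\sum_i\big(|O_i|+2\|\psi_i^1\|_2^2\big)+12\sum_i\Delta_i\le14m .
\]
The inequality $e^u\le1+u+\frac12u^2e^u$, valid for $u\ge0$, and the bound $\eta\le\frac14$ then yield $\E e^{\eta X}\le\exp(\eta(\kappa+22\eta)m)$. By Markov's inequality and the choice of $k$,
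\begin{equation}\label{eq:tail}
\Pb(X>k)\le\xi^2/4 .
\end{equation}

\emph{Step 5: truncating and squaring.} The truncation below is analogous to the projection onto a typical subspace in quantum data compression \cite{schumacher}.

A \emph{pattern} $\pi$ assigns to each coordinate one of $K,O,E_1,E_2,\dots$. The random symbols define a random pattern, by forgetting the second entry of $(K,0)$ and $(K,1)$. For a pattern $\pi$, let $W$ be the set of coordinates assigned $K$. Let $c(\pi)$ be the total cost of the other coordinates, and let $\Phi_\pi$ be the product of the indicators of their sets $O_i$ or $E_{i,l}$. On $\R^W$, define
\[
\Psi_\pi=\bigotimes_{i\in W}\one_{K_i}=\sum_{T\subset W}\psi^T,
\qquad
\widetilde\Psi_\pi=\sum_{\substack{T\subset W\\c(\pi)+2|T|\le k}}\psi^T,
\qquad\text{where}\quad
\psi^T=\bigotimes_{i\in T}\psi_i^1\otimes\bigotimes_{i\in W\setminus T}\psi_i^0 .
\]
Since $\Psi_\pi$ is an indicator, $q_\delta=\sum_\pi\Phi_\pi\otimes\Psi_\pi^2$ almost everywhere. Our approximation is
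\[
v=\sum_\pi\Phi_\pi\otimes\widetilde\Psi_\pi^2 .
\]
This sum is finite, because $\widetilde\Psi_\pi=0$ when $c(\pi)>k$.

We first check that $v\in\Span\Q_k$. Consider a term $\Phi_\pi\otimes(\psi^T\psi^{T'})$ of $v$. The factors of $\Phi_\pi$ have total weight $c(\pi)$. For $i\in W\setminus(T\cup T')$, the factor is a multiple of $b^2$. For $i\in T\cup T'$, it is a linear combination of $b^2$, $b\one_{K_i}$ and $\one_{K_i}$. So the term expands into products of weight at most $c(\pi)+|T|+|T'|$. This is at most $k$, because $|T|$ and $|T'|$ are both at most $(k-c(\pi))/2$.

Finally, we bound the error. The pattern $\pi$ has probability $\Pb(\pi)=\|\Phi_\pi\|_1\|\Psi_\pi\|_2^2$, and patterns of probability zero contribute nothing. The functions $\psi^T$ are pairwise orthogonal, so
\[
\|\widetilde\Psi_\pi\|_2\le\|\Psi_\pi\|_2,
\qquad
\|\Psi_\pi-\widetilde\Psi_\pi\|_2^2=\|\Psi_\pi\|_2^2\;\Pb(X>k\mid\pi).
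\]
By Cauchy--Schwarz, $\|\Psi_\pi^2-\widetilde\Psi_\pi^2\|_1\le2\|\Psi_\pi\|_2^2\sqrt{\Pb(X>k\mid\pi)}$. Jensen's inequality and \eqref{eq:tail} give
\[
\|q_\delta-v\|_1\le2\sum_\pi\Pb(\pi)\sqrt{\Pb(X>k\mid\pi)}\le2\sqrt{\Pb(X>k)}\le\xi.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lambda=\ln(d/m)$. For the upper bound, apply Theorem~\ref{thm:upper} with $\eta=\alpha/25$ and precision $e^{-\eta^2m}$. Then $k=(\kappa+24\eta)m+O(1)$, so $m\le k\le d$ when $C$ is large. Since $d^{1/p}=a\,d/m\le\frac A2e^\Lambda$, we have $L=O(\Lambda)$. Therefore
\[
\ln|\Q_k|\le1+k\ln\frac{e(d+k)}k+k\ln(5L)\le k\big(\Lambda+O(\ln\Lambda)\big)\le(1+\alpha)\kappa m\Lambda
\]
when $C$ is large. This family is valid for every $\xi\ge e^{-\eta^2m}$.

For the lower bound, let $c_1$ be the constant $c$ of Theorem~\ref{thm:lower}. A family with $\ln|\Q|\le(1-\alpha)\kappa m\Lambda$ has, for some $h$,
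\[
\PC-\NC\ge1-2e^{-c_1m}>1-e^{-c_1m/2}
\]
when $m$ is large. The theorem follows with $c=\min(\eta^2,c_1/2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For fixed $r$, $\epsilon$ and $1<p<\infty$, we have $m\to\infty$ and $\ln(d/m)\sim\frac1p\ln d$. So Theorem~\ref{thm:main} applies for large $d$, whatever the value of $\alpha$. For $p=2$, the constant is $\kappa_2/4=\sqrt{13/48}$.
\end{proof}

\end{document}
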